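# Safe adaptation of action sets to cooperative users without a user model

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive interface must find the setting that suits its user, and the user often knows that setting already. She can convey it only through noisy movements, and how noisy they are depends on her current setting. We study this problem in an episodic version of the action-set model of Ramamoorthy, Mahmud, Rosman and Kohli. The learner sees only states, rewards are private, and a cooperative user knows her own finite MDP and the learner's rule and random seed. A learner is *safe* if no user does worse in expectation than under a given default lottery.

We give one safe learner that uses no types and no training data, and we determine the leading term of the optimal regret. The optimal strategy can pass through action sets that are poor for the task but give the user better control. Our bounds match in a high-diversity limit, where the information needed to name a good action set dominates the other parameters. In that limit, our learner is within a factor $e$ of the best safe learner designed for the individual user, and $e$ cannot be improved. If action sets are anonymous and the default is uniform, it is asymptotically optimal among all learners. The results are information-theoretic and make no claim of computational efficiency.

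## 1 Introduction

Games, teleoperated robots and assistive devices offer many configurations, and a configuration that serves one person may be unusable by another. Ramamoorthy et al. [1] model a configuration as an *action set* in a Markov decision process (MDP) whose dynamics depend on the user's latent skill. They ask for adaptation that is *safe*, *efficient* and *quick*. It should do no worse than the default, reach the user's own optimum, and do so before her patience runs out. Their algorithm, BEAT, infers her type from a list acquired in a training phase.

In that model the user knows her type and shares the learner's objective. The analysis, however, takes her to optimise only the task in front of her. A real collaborator could tell the learner what she needs. The difficulty is that she must do so through the interface being adapted. A badly matched setting gives her little control, and a learner that is quick to accept commands may mistake another person's tremor for one.

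This paper determines how well such a collaboration can do. With private rewards, we first observe that no safe learner can help a user who only optimises her task. Cooperation is therefore necessary for safety and efficiency to hold together. We then introduce two explicit quantities, $\Theta$ and $\Psi$, built from the information that each action set lets the user transmit per unit of regret. For a cooperative user with some control and a long enough interaction, the following hold up to an additive error specified in Section 3.3.

- One safe learner, which knows nothing about the user, has regret at most $\Psi$.
- The best safe learner designed for that particular user has regret $\Theta$.
- If the names of the action sets carry no information and the default is uniform, every learner has regret at least $\Psi$. This includes unsafe learners that know her MDP.
- Always $\Theta\le\Psi\le e\Theta$, and the constant $e$ is sharp.

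For $m$ anonymous action sets with one optimum and the other parameters fixed, cooperation reduces the dependence of regret on $m$ from linear to logarithmic.

### 1.1 Related work

Latent bandits [2, 3] give regret bounds for identifying one of several known types, and the decision-estimation coefficient [4] treats general model classes. Conservative bandits [5] protect a default using observed rewards. In all of these the environment is passive, so the linear lower bound in Theorem 3 applies to them.

Assistance games [6, 7] do allow the human to act informatively, although wrongly assuming that she does can be harmful [8]. Gossner, Hernández and Neyman [9] characterise communication through payoff-relevant actions in a repeated game. Our question differs in that the receiver selects the channel, does not know which channels are good, and must remain safe for people who are sending nothing.

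Interfaces have been designed as feedback codes for a modelled channel [10]. Channel capacity has been proposed as a measure of control [11], and mutual information as an objective for learning interfaces [12, 13]. The closest precedents for our algorithm are selection by correlating one's movements with a random cue [14] and calibration-free control [15]. We use that idea and prove how fast any safe method can be.

Several tools are borrowed. These are capacity per unit cost [16], feedback capacity of Markov channels [17], universal decoding [18], converses through an auxiliary output law [19], randomisation tests [20], selection from a shared random list [21], and universal restarts [22]. The geometric rounding behind the constant $e$ is familiar from online bidding [23]. To our knowledge the regret laws $\Theta$ and $\Psi$, and the attainment of $\Psi$ by a single safe learner, are new.

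## 2 A Model of Cooperative Interaction

The interaction lasts $n\ge3$ episodes. Each has $H$ steps in a layered state space of size $S$, starting from $s^\circ$, so $H\le S$. The finite action space is partitioned into a collection $\mathsf{AS}$ of $m$ action sets. A *type* is any transition kernel $T(s'|s,a)$ together with rewards $R(s,a)\ge0$ that total at most 1 per episode. Logarithms are natural.

Let $V^\alpha$ be the best value of a policy restricted to $\alpha$, and let $V^*=\max_\alpha V^\alpha$. Write $G$ for the collection of optimal action sets, and assume $G\ne\mathsf{AS}$. The gap is $\Delta=\min_{\alpha\notin G}(V^*-V^\alpha)$.

Before episode $t$, the *learner* chooses $\alpha_t$ as a function of a random seed and the states seen so far. It observes neither actions nor rewards. We distinguish two kinds of user.

- A *myopic* user follows a fixed optimal Markov policy for $\alpha_t$, as in [1].
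- A *cooperative* user knows her type, the learner's rule and its seed. She maximises her expected reward over all $n$ episodes.

The regret $\mathrm{Reg}_n$ is $nV^*$ minus the cooperative user's expected total reward.

The designer supplies a *default lottery* $\nu$ with full support on $\mathsf{AS}$. It may put almost all its mass on one setting. A learner is **safe** if, for every type acting myopically and every $t$,
$$\mathbb E\,V^{\alpha_t}\ge\sum_\alpha\nu(\alpha)V^\alpha .$$
A cooperative user can imitate a myopic one, so her expected total is then at least the default's as well.

Our model differs from [1] in using finite episodes, hidden actions, private rewards and a public seed, and in requiring safety for each individual. This requirement has a strong consequence.

**Proposition 1.** *A learner is safe if and only if $\alpha_t$ has law $\nu$ for every myopic user and every $t$.*

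Any benefit from a safe learner must therefore be obtained deliberately. We measure how far the user has to move it by
$$K=\log\frac1{\nu(G)}.$$

## 3 Letting the User Determine the Action Set

We first define the quantities that govern regret, then give the algorithm and its analysis. Proofs are in Appendix A.

### 3.1 Yield of an Action Set

For a randomised Markov policy $x$ restricted to $\alpha$, let $V(x)$ be its value. Let $I(x)=\sum_{h=1}^H I(a_h;s_{h+1}\mid s_h)$, a sum of conditional mutual informations. The *yield* of $\alpha$ is
$$C(\alpha)=\max_x\frac{I(x)}{V^*-V(x)}\quad(\alpha\notin G),\qquad C(\alpha)=\max_xI(x)\quad(\alpha\in G).$$
Outside $G$, this is the information the user can send per unit of regret. Always $C(\alpha)\le\bar C:=H\log S/\Delta$. For $k\ge0$ define
$$c(k)=\max\Big\{\sum_\alpha p(\alpha)C(\alpha):\ p\text{ a distribution with }p\le e^k\nu\Big\},\qquad c_0=c(0).$$
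Thus $c(k)$ is the mean yield of the top $e^{-k}$ fraction of action sets, and it is nondecreasing. Our two measures of difficulty are
$$\Theta=\int_0^K\frac{dk}{c(k)},\qquad \Psi=\inf\sum_{i=1}^r\frac{k_i}{c(k_{i-1})}.\tag{1}$$
The infimum is over all finite sequences in $[0,K]$ with $k_0=0$ and $k_r=K$.

In $\Psi$, the user spends $k_1$ nats to name a more expressive action set, uses it to name a better one, and eventually names a member of $G$. In $\Theta$, each nat she sends improves her action set immediately and also counts towards the final $K$.

### 3.2 Learning Algorithm

Our algorithm is the Steerable Lottery for Adapting The Environment (SLATE). It only ever plays draws from $\nu$, but the user can influence which draw is played.

**Browsing.** Initially time is divided into *holds*, each with an independent draw from $\nu$. In round $i=0,1,\dots$, for each $h\in\{1,2,4,\dots,2^i\}$, there are $2^i/h$ holds of $h$ episodes.

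**Tickets.** A *window* is an interval of episodes in $\{1,\dots,n\}$. There is one ticket for each window, each alphabet size $L\ge2$ and each index $j\ge1$. For a window of length $\ell$, the ticket carries three items, all drawn independently:

- a *label* with law $\nu$;
- a uniform *codeword* $u\in\{1,\dots,L\}^{\ell H}$;
- a uniform tie-breaker $v\in[0,1]$.

Its threshold is
$$\theta=\frac1{n^3L^2\,j(1+\log j)^2}.$$
The thresholds of all tickets sum to at most $2/n$.

When the window ends, let $(s_i,s_i')_{i\le\ell H}$ be its observed transitions. Define
$$\sigma(u)=\max_f\sum_i\log\big(Lf(u_i\mid s_i,s'_i)\big),$$
where $f$ ranges over conditional distributions on $\{1,\dots,L\}$. With $u'$ a fresh uniform codeword, put
$$p=\Pr\{\sigma(u')>\sigma(u)\}+v\Pr\{\sigma(u')=\sigma(u)\}.$$
The ticket *fires* if $p\le\theta$.

**Algorithm 1** SLATE$(\nu,n)$

1. Draw and publish the browsing draws and the tickets.
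2. **For** $t=1,\dots,n$:
3. &emsp;If no ticket has fired, play the draw of the current hold.
4. &emsp;Otherwise play the label of the last ticket to fire, breaking ties in a fixed order.
5. &emsp;Observe the states, and test every ticket whose window ends at $t$.

### 3.3 Regret of the Algorithm

Fix a type with $c_0>0$, and let $\varepsilon\in(0,1/2)$. We write $\tilde O(1)$ for a quantity bounded by a universal polynomial in
$$S,\quad 1/\Delta,\quad 1/\varepsilon,\quad \log n,\quad\log(2+K),\quad\log(2+1/c_0).$$

**Theorem 1.** *SLATE is safe, and*
$$\mathrm{Reg}_n\le(1+\varepsilon)\Psi+\tilde O(1)/c_0 .$$

SLATE depends on neither the type nor $\varepsilon$. The next theorem shows what a designer could gain by knowing the user exactly, while remaining safe for everybody else.

**Theorem 2.**

*(i) If $n\ge\Theta/(\varepsilon\Delta)$, every safe learner has $\mathrm{Reg}_n\ge(1-2\varepsilon)\Theta-\tilde O(1)/c_0$.*

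*(ii) If $\nu(G)\le1/2$, every safe learner has $\mathrm{Reg}_n\ge\frac\Delta4\min\{n,1/(256c_0)\}$.*

*(iii) Some safe learner, depending on the type and $\varepsilon$, has $\mathrm{Reg}_n\le(1+\varepsilon)\Theta+\tilde O(1)/c_0$.*

For the next theorem we drop safety. Call the action sets *anonymous* if the learner addresses them through a uniformly random permutation of their names, known only to the user. The learner may know $T$ and $R$, and it is told the identity of each action set that it tries. Regret is averaged over the permutation.

**Theorem 3.** *Let $\nu$ be uniform and the action sets anonymous. If $n\ge\Psi/(\varepsilon\Delta)$, every learner has*
$$\mathrm{Reg}_n\ge(1-2\varepsilon)\Psi-\tilde O(1)/c_0 .$$
*For every learner and every $n$, a myopic user has regret at least $\frac\Delta2\min\{n,\lfloor e^K/2\rfloor\}$.*

By the *high-diversity limit* we mean any sequence of problems in which $K\to\infty$, $n\ge K^2$, and $S$, $1/\Delta$, $1/c_0$ and $\log n$ are all $K^{o(1)}$.

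**Corollary 1.** *We have $\Theta\le\Psi\le e\Theta$. Moreover:*

*(i) If $\nu(G)\le1/2$ and $n\ge4\Theta/\Delta$, the regret of SLATE is at most $\tilde O(1)$ times that of any safe learner.*

*(ii) In the high-diversity limit, this factor is at most $e+o(1)$. With uniform $\nu$ and anonymous action sets, SLATE is within $1+o(1)$ of the best of all learners.*

*(iii) For every $\eta>0$ there are an interface, a horizon and a finite population with the following property. Every learner has, for some member, at least $e-\eta$ times the regret of a safe learner designed for that member.*

So under high diversity, a perfect model of the user improves a safe learner by at most a factor $e$, and sometimes by that much.

## 4 A Worked Domain

We evaluate (1) analytically on a family of two-button interfaces, which supplies the example for Corollary 1(iii).

### 4.1 Setup

Let $H=1$, and give every action set two actions. In an action set of *grade* $j\in\{1,\dots,N\}$, the next state records the chosen action with probability $j/N$. Otherwise it is a blank state. Hence $S=4$.

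Take $m=M^N$ and $\nu$ uniform, for integers $M,N\ge2$. For each $j\ge2$, a fraction $M^{-j}$ of the action sets has grade $j$. The rest have grade 1. The single action set of grade $N$ gives reward 1 and all others give 0. Thus $\Delta=1$ and $K=N\log M$. Grade $j$ has yield $(j/N)\log2$, the capacity of an erasure channel.

### 4.2 Results

We have $c(k)\ge(\log2)/N$ always, and $c(k)\ge(j/N)\log2$ when $k\ge j\log M$. Therefore
$$\Theta\le\Big(1+\sum_{j=1}^{N-1}\frac1j\Big)\log_2m\le(2+\log N)\log_2m.\tag{2}$$

Now fix $N$, let $M\to\infty$, and put $\xi=(\log M)^{-1/2}$. A distribution $p\le M^y\nu$ gives mass at most $2M^{-\xi}=o(1)$ to grades above $\max\{1,y+\xi\}$. So, uniformly in $y\in[0,N]$,
$$c(y\log M)\le(1+o(1))\max\{1,y\}\frac{\log2}N .$$
For a sequence $k_i=y_i\log M$, write $Y_i=\max\{1,y_i\}$. Then $y_i/Y_{i-1}\ge e\log(Y_i/Y_{i-1})$. This follows from $z\ge e\log z$ if $y_i\ge1$, and otherwise the right side is nonpositive. Summing over $i$ gives
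$$\Psi\ge(1-o(1))\,e\log N\cdot\log_2m.\tag{3}$$

By Theorem 3, a myopic user in the anonymous version of this domain loses order $\min\{n,m\}$. Naming the optimum directly from a typical action set costs about $N\log_2m$. Passing through intermediate action sets, all worthless for the task, reduces this to about $e\log N\cdot\log_2m$ for large $N$.

## 5 Conclusions

With a cooperative user who has some control, adaptation can be safe for every individual and efficient without a training corpus. Its cost is governed by how her control grows as she narrows the choice of action sets. Under high diversity we have found the optimal cost, both with and without knowledge of the user.

We have not optimised the additive term, which can dominate when there are few action sets. SLATE is not computationally efficient as stated, and it has not been tested with people. We also assume that the user knows her own dynamics. Treating a user who is still discovering them is a natural next step.

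## A Proofs

The upper bounds rest on three claims: a dual description of yield, a way to fire a chosen ticket, and a bound on browsing time. The lower bounds compare the user with one who has no control. Since $c_0\le\bar C=\tilde O(1)$, additive terms of size $\tilde O(1)$ can be absorbed into $\tilde O(1)/c_0$. Constants in $O(\varepsilon)$ are absolute.

*Proof of Proposition 1.* The condition clearly implies safety. Conversely, take a myopic user with policies $\pi_\alpha$, and fix $\beta\in\mathsf{AS}$. Define a second type in which every action of $\alpha$ produces, at each state, the transition law of $\pi_\alpha$. Give reward $1/H$ to actions in $\beta$ and 0 to all others. The learner's observations have the same law for both users. Safety for the second gives $\Pr(\alpha_t=\beta)\ge\nu(\beta)$. This holds for all $\beta$, so equality holds throughout. □

**Claim 1.** *For each $\alpha$ there are a policy $x_\alpha$, using at most $S$ actions per state, and a kernel $Q_\alpha(s'|s)$ with the following properties.*

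*(a) The policy $x_\alpha$ attains $C(\alpha)$. In particular $I_\alpha:=I(x_\alpha)$ lies in $[\Delta C(\alpha),C(\alpha)]$.*

*(b) Any way of playing an episode in $\alpha$ with expected regret $g$ satisfies*
$$\mathbb E\sum_h\log\frac{T(s_{h+1}|s_h,a_h)}{Q_\alpha(s_{h+1}|s_h)}\le\begin{cases}C(\alpha)g,&\alpha\notin G,\\ C(\alpha),&\alpha\in G.\end{cases}$$

*Proof.* Put $\beta=C(\alpha)$ for $\alpha\notin G$, and $\beta=0$ otherwise. Maximise $I(x)+\beta V(x)$ by backward induction, with value function $J$. Then $J(s^\circ)$ equals $\beta V^*$ in the first case and $C(\alpha)$ in the second. Every maximiser attains the yield.

Fix $s$. Write $T_a=T(\cdot|s,a)$ and $b_a=\beta R(s,a)+\sum_{s'}T_a(s')J(s')$. Let $x$ be optimal at $s$, and let $Q=\sum_ax(a)T_a$. Mixing $x$ with action $a$ in proportion $\lambda$ gives next-state law $Q_\lambda=(1-\lambda)Q+\lambda T_a$ and objective at least
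$$(1-\lambda)J(s)+\lambda\big(D(T_a\|Q_\lambda)+b_a\big).$$
By optimality, and lower semicontinuity as $\lambda\to0$,
$$D(T_a\|Q)+b_a\le J(s).$$
Set $Q_\alpha(\cdot|s)=Q$. Summing this inequality along an episode proves (b).

Equality holds on the support of $x$, since the $x$-average of the left side is $J(s)$. Any mixture of those actions with next-state law $Q$ is therefore optimal. By Carathéodory's theorem, one such mixture uses at most $S$ actions. □

From now on put
$$L=\Big\lceil\frac{HS}{\varepsilon\Delta}\Big\rceil,\qquad\Gamma=S^2L\log(n+1)+\frac{(1+H\log L)\log n}{\varepsilon}=\tilde O(1).$$

**Claim 2.** *Suppose $\alpha$ is in force throughout a window of length $\ell$. Consider a ticket for that window with alphabet size $L$ and any threshold $\theta$. If*
$$(1-\varepsilon)^2\ell I_\alpha\ge\log(1/\theta)+\Gamma,$$
*the user can fire it with probability at least $1-1/n$, consulting no other codeword. Her expected regret per episode is at most $(1+\varepsilon)I_\alpha/C(\alpha)$.*

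*Proof.* At state $s$, assign $\lceil(L-S)x_\alpha(a|s)\rceil$ symbols to each action $a$. This uses at most $L$ symbols, and the rest are assigned arbitrarily. At each step the user plays the action assigned to the next symbol of the codeword.

The resulting policy $x'$ satisfies $x'\ge(1-S/L)x_\alpha$. Mutual information is concave and nonnegative, and rewards are nonnegative. Hence $I(x')$ and $V(x')$ are at least $(1-S/L)^H\ge1-\varepsilon\Delta$ times their values at $x_\alpha$. This gives $I(x')\ge(1-\varepsilon)I_\alpha$. It also gives the regret bound outside $G$, where $V^*-V(x_\alpha)=I_\alpha/C(\alpha)\ge\Delta$. Inside $G$ the regret bound is trivial.

Let $f(u|s,s')$ be the posterior law of the symbol given the transition. For one episode put $Z=\prod_hLf(u_h|s_h,s_{h+1})\le L^H$. This is the likelihood ratio of the joint law of symbols and states to the product of their marginals. Write $\mathbb E_0$ for expectation under that product. Then $\mathbb E_0Z=1$ and $\mathbb E_0Z\log Z=I(x')$.

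Let $\lambda=\varepsilon/(1+H\log L)$. For $0\le z\le L^H$,
$$\lambda+(1-\lambda)z-z^{1-\lambda}\ge\lambda(1-\varepsilon)(z\log z-z+1).$$
Indeed, both sides vanish to first order at $z=1$. Their second derivatives are ordered because $(1-\lambda)z^{-\lambda}\ge1-\lambda-\lambda H\log L=1-\varepsilon$. Consequently
$$\mathbb EZ^{-\lambda}=\mathbb E_0Z^{1-\lambda}\le\exp\big(-\lambda(1-\varepsilon)^2I_\alpha\big).$$
The episodes are independent. By Markov's inequality, with probability at least $1-1/n$,
$$\sigma(u)\ge(1-\varepsilon)^2\ell I_\alpha-(\log n)/\lambda .$$

For fixed states, a maximising $f$ in $\sigma(u')$ is determined by the counts of triples (symbol, state, next state). There are at most $(n+1)^{S^2L}$ such tables. For each fixed $f$, the product $\prod_iLf(u_i'|s_i,s_i')$ has mean 1. Markov's inequality and a union bound give
$$p\le(n+1)^{S^2L}e^{-\sigma(u)}\le\theta.\qquad\square$$

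In particular, the shortest window with $(1-\varepsilon)^2\ell I_\alpha\ge z$ costs regret at most
$$1+(1+O(\varepsilon))\,z/C(\alpha).\tag{4}$$

**Claim 3.** *Let $z=\tilde O(1)$. There is $t_0=\tilde O(1)/c_0$ such that, with probability at least $1-1/n$, the first $t_0$ episodes of the browsing schedule contain a hold whose draw $\alpha$ and length $h$ satisfy $(1-\varepsilon)^2hI_\alpha\ge z$.*

*Proof.* Let $\gamma$ range over the $\tilde O(1)$ values $c_0/2,c_0,2c_0,\dots$ not exceeding $\bar C$. We have $C\le c_0/2+\sum_\gamma2\gamma\mathbf 1\{C\ge\gamma\}$. Averaging under $\nu$ shows that some $\gamma$ has $\gamma\,\nu(C\ge\gamma)\ge c_0/\tilde O(1)$.

Let $h\ge1$ be the least power of two that is at least $4z/(\Delta\gamma)$. Then $h=\tilde O(1)/\gamma$, and any hold of length $h$ with $C(\alpha)\ge\gamma$ suffices. Take the first round $i$ with $2^i/h\ge(\log n)/\nu(C\ge\gamma)$. It contains such a hold except with probability $1/n$, and it ends by episode $2(i+1)2^i=\tilde O(1)/c_0$. □

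Define $A(k)=\{\alpha:C(\alpha)\ge(1-\varepsilon)c(k)\}$. If $p$ attains $c(k)$, then $c(k)\le(1-\varepsilon)c(k)+\bar Cp(A(k))$. Hence
$$\nu(A(k))\ge e^{-k}\varepsilon c_0/\bar C.\tag{5}$$

*Proof of Theorem 1.* **Safety.** Condition on all labels and browsing draws. For a myopic user, the history through episode $t$ is independent of the codewords and tie-breakers of tickets ending at $t$. Given that history, their values $p$ are independent and uniform on $[0,1]$. So tickets fire independently, each with probability $\theta$, whatever the labels and draws. Now $\alpha_t$ is a label or draw selected by the firings alone, so it has law $\nu$.

**A short sequence.** Take a sequence in (1) of cost at most $(1+\varepsilon)\Psi$. Keep its first and last entries. Keep an intermediate entry only if its value of $c$ exceeds $1+\varepsilon$ times that of the last entry kept. The term belonging to each retained entry grows by a factor of at most $1+\varepsilon$. We obtain a sequence $k_0,\dots,k_r$ of cost at most $(1+\varepsilon)^2\Psi$, with $r=\tilde O(1)$.

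**The plan.** Put $A_i=A(k_i)$ for $i<r$, and $A_r=G$. By (5), $\log(1/\nu(A_i))\le k_i+\tilde O(1)$. For any given window, one of the first $\lceil(\log n)/\nu(A_i)\rceil$ tickets of alphabet size $L$ has its label in $A_i$, except with probability $1/n$. These tickets all satisfy $\log(1/\theta)+\Gamma\le z_i$, for a fixed $z_i=k_i+\tilde O(1)$.

The user waits for the hold given by Claim 3 with $z=z_0$, and uses it to fire a ticket labelled in $A_0$. For $i=1,\dots,r$, she then uses the shortest following window with $(1-\varepsilon)^2\ell I_\alpha\ge z_i$ to fire a ticket labelled in $A_i$. Afterwards she acts myopically. Each window is determined by the browsing draws and earlier labels, so its own labels are fresh. A move that would end after episode $n$ is played with private symbols.

**Its regret.** Consider the ideal run in which the action sets follow this plan. By (4), its expected regret is at most
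$$t_0+\sum_{i=1}^r\Big(1+\frac{(1+O(\varepsilon))z_i}{c(k_{i-1})}\Big)\le(1+O(\varepsilon))\Psi+\frac{\tilde O(1)}{c_0}.$$
The ideal run is independent of the codewords and tie-breakers of unplanned tickets, so the probability that any of them fires is at most $2/n$. The probability that a required hold or label is missing, or that a planned ticket fails, is at most $(2r+3)/n$. Outside these events the real and ideal runs coincide. Failures therefore add at most $2r+5$ to the regret.

An optimal cooperative user does at least as well as this plan. Rescaling $\varepsilon$ completes the proof. □

**Change of measure.** Fix any user strategy, and include her randomness and any permutation in the seed. Let $\mathcal F_t$ be generated by the seed and the states of the first $t$ episodes, so that $\alpha_t$ is $\mathcal F_{t-1}$-measurable. Let $P$ be the true law. Let $Q$ be the law when every action in $\alpha$ has kernel $Q_\alpha$, and let $\Lambda_t=\log(dP/dQ)$ on $\mathcal F_t$.

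Write $g_t\in[0,1]$ for the conditional expected regret of episode $t$. Claim 1 gives
$$\mathbb E_P[\Lambda_t-\Lambda_{t-1}\mid\mathcal F_{t-1}]\le\begin{cases}C(\alpha_t)g_t,&\alpha_t\notin G,\\C(\alpha_t),&\alpha_t\in G.\end{cases}\tag{6}$$
For every $\mathcal F_t$-measurable $Y\ge0$,
$$\mathbb E_P\big[Y\mathbf 1\{\Lambda_t\le y\}\big]\le e^y\,\mathbb E_QY.\tag{7}$$
Taking $Y=1$ shows that $\mathbb E_P(-\Lambda_t)_+\le1$. If the learner is safe, $\alpha_t$ has law $\nu$ under $Q$, by Proposition 1.

*Proof of Theorem 2(i).* Put
$$a=\log\big(n(eK+\bar C/c_0)/\varepsilon\big)=\tilde O(1),\qquad r=\lfloor K-a\rfloor .$$
If $r\le0$, then $\Theta\le(a+1)/c_0$ and there is nothing to prove. We may also assume $\mathrm{Reg}_n\le\Theta$.

Define a continuous concave function $F$ with $F(0)=0$. Its slope is $1/c(a)$ on $(-\infty,1)$, is $1/c(j+a)$ on $[j,j+1)$ for $1\le j<r$, and is 0 on $[r,\infty)$. Concavity gives
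$$F(\Lambda_t)-F(\Lambda_{t-1})\le F'(\Lambda_{t-1})(\Lambda_t-\Lambda_{t-1}).$$
We bound the mean of the right side using (6).

Let $q_j$ be the upper $e^{-(j+a)}$-quantile of $C$ under $\nu$. Then
$$c(j+a)=q_j+e^{j+a}\,\mathbb E_\nu(C-q_j)_+ .$$
When $\Lambda_{t-1}$ is in the piece indexed by $j\in\{0,\dots,r-1\}$ and $\alpha_t\notin G$, the contribution is at most
$$\frac{C(\alpha_t)g_t}{c(j+a)}\le g_t+\frac{(C(\alpha_t)-q_j)_+}{c(j+a)}.$$
On this piece $\Lambda_{t-1}\le j+1$. By (7), the last term contributes at most $e^{1-a}$ in expectation. Also by (7),
$$P(\alpha_t\in G,\ \Lambda_{t-1}\le r)\le e^{r-K}\le e^{-a}.\tag{8}$$
So episodes in $G$ contribute at most $e^{-a}\bar C/c_0$. Altogether the mean increment of $F$ is at most $\mathbb Eg_t+\varepsilon/n$. Thus $\mathbb EF(\Lambda_t)\le\mathrm{Reg}_n+1$ for all $t\le n$.

Since $\mathrm{Reg}_n\le\varepsilon\Delta n$, some $t\le n$ has $P(\alpha_t\in G)\ge1-\varepsilon$. For this $t$, (8) gives $P(\Lambda_{t-1}>r)\ge1-2\varepsilon$. Therefore
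$$\mathrm{Reg}_n+1\ge(1-2\varepsilon)F(r)-1/c_0 .$$
Finally, $F(r)\ge\int_a^{a+r}dk/c(k)\ge\Theta-(a+1)/c_0$. □

*Proof of Theorem 2(ii).* Fix $t$, and let $\rho$ be the first episode with $\Lambda_\rho>1$, capped at $t-1$. By (6) and (7), $\mathbb E_P\Lambda_\rho\le e(t-1)c_0$. By Pinsker's inequality, the total variation distance between $P$ and $Q$ on $\mathcal F_\rho$ is at most $d=\sqrt{e(t-1)c_0/2}$.

The event $B=\{\Lambda_\rho>1\}$ has $Q(B)\le P(B)/e$, so $P(B)\le2d$. Off $B$ we have $\rho=t-1$. It follows that
$$P(\alpha_t\in G)\le\nu(G)+3d\le\tfrac12+4\sqrt{(t-1)c_0}.$$
Each episode with $t-1\le1/(256c_0)$ therefore costs at least $\Delta/4$. □

*Proof of Theorem 2(iii).* On $A(k)$, the numbers $I_\alpha$ lie in $[\Delta c_0/2,\bar C]$. Split $A(k)$ into $\tilde O(1)$ parts on which they agree within a factor $1+\varepsilon$, and let $A'(k)$ be the heaviest part. By (5) we can choose $b=\tilde O(1)$ such that $b\ge(\Gamma+\bar C)/\varepsilon$ and $\nu(A'(k))\ge e^{-k-b}$ for all $k$. Put $r=\lceil K/b\rceil$, $A_i=A'(ib)$ for $i<r$, and $A_r=G$.

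The learner first browses for the time $t_0$ of Claim 3, with $z=b+2\log n+\Gamma$. Each window in this phase has one ticket, with alphabet size $L$ and threshold $e^{-b}/n^2$. Firings do not interrupt the browsing.

Stages $i=0,\dots,r$ follow, truncated at episode $n$. Stage $i<r$ has the least length $\ell$ with $(1-\varepsilon)^2\ell\min_{\alpha\in A_i}I_\alpha\ge b+\Gamma$. It has one ticket, with alphabet size $L$ and threshold $e^{-b}$. Stage $r$ takes all the remaining time.

Let $E_i$ be the event that some browsing ticket fired and that the tickets of all stages before $i$ fired. As in Theorem 1, $E_i$ has the same probability $\pi_i$ for every myopic user, and $\pi_i\le e^{-(i+1)b}\le\nu(A_i)$. Throughout stage $i$ the learner holds one fresh draw, with law
$$\nu(\cdot|A_i)\ \text{ on }E_i,\qquad\frac{\nu-\pi_i\,\nu(\cdot|A_i)}{1-\pi_i}\ \text{ otherwise}.$$
For a myopic user this draw has law $\nu$, so the learner is safe.

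A cooperative user fires the successive tickets by Claims 2 and 3. Charge $n$ for each failure, which has probability at most $1/n$. Stage $i<r$ then costs at most
$$2+(1+O(\varepsilon))\frac{b+\Gamma}{c(ib)}\le(1+O(\varepsilon))\frac b{c(ib)}.$$
Since $\sum_{i<r}b/c(ib)\le b/c_0+\Theta$, adding the browsing cost and rescaling $\varepsilon$ gives the result. □

*Proof of Theorem 3.* Under $Q$, each newly tried name is uniform among the untried action sets, given what the learner has seen. The action sets tried by episode $t$ are therefore contained in a uniformly random subset of size $\min\{t,m\}$. For any family $\mathcal J$ of disjoint subsets of $\mathsf{AS}$,
$$Q(\text{every }B\in\mathcal J\text{ is met by episode }t)\le\prod_{B\in\mathcal J}t\,\nu(B).\tag{9}$$
The same holds for a myopic user. Taking $\mathcal J=\{G\}$ proves the second assertion.

**Classes.** Put $\gamma_j=c_0(1+\varepsilon)^j$, and take $N=\tilde O(1)$ with $\gamma_N\ge\bar C$. For $0\le j<N$ let
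$$B_j=\{\alpha\notin G:\gamma_j<C(\alpha)\le\gamma_{j+1}\},\qquad\kappa_j=\log(1/\nu(B_j)).$$
Merge $G$ with all $B_j$ having $\kappa_j\ge K$ into a *terminal* class, of mass at most $(N+1)e^{-K}$. Give it price $K$. Each remaining $B_j$ is an *ordinary* class of price $\kappa_j$. Conditioning $\nu$ on $B_j$ shows that $c(\kappa_j)\ge\gamma_j$.

**Every class met must be paid for.** Let $X_t$ be the total price of the distinct classes met by episode $t$, with $X_0=0$ and $X_{n+1}=X_n$. Put
$$Y=\max_{1\le t\le n+1}(X_t-\Lambda_{t-1})\ge0 .$$
Fix $t$ and a family $\mathcal J$ of classes. By (7) and (9), the probability that $\mathcal J$ is the family met and $X_t-\Lambda_{t-1}\ge y$ is at most $(N+1)n^{|\mathcal J|}e^{-y}$. Summing over $t$ and $\mathcal J$ gives
$$P(Y\ge y)\le(N+1)(n+1)^{N+2}e^{-y}.$$
Hence $\mathbb EY=\tilde O(1)$.

**Payment is made at the yields already reached.** Let $\rho$ be the first episode in the terminal class. For $0\le t<\rho$ with $t\le n$, put $w_t=1/\gamma_{j+1}$, where $j$ is the largest index of an ordinary class met by episode $t$. If there is none, put $w_t=1/c_0$. For all later $t$ put $w_t=0$.

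These weights are predictable and nonincreasing. They vanish whenever $\alpha_t\in G$, and $w_tC(\alpha_t)\le1$. By (6),
$$\mathbb E\sum_{t=1}^nw_t(\Lambda_t-\Lambda_{t-1})\le\mathrm{Reg}_n .$$
Summing by parts twice,
$$\sum_{t=1}^nw_t(\Lambda_t-\Lambda_{t-1})=\sum_{t=1}^{n+1}(w_{t-1}-w_t)\Lambda_{t-1}\ge\sum_{t=1}^{n}w_{t-1}(X_t-X_{t-1})-\frac Y{c_0}.$$
The last sum has nonnegative terms. If $\rho\le n$, keep only episode $\rho$ and the earlier episodes at which an ordinary class sets a new largest index. Their prices, preceded by 0, form an admissible sequence in (1). Since $\gamma_{j+1}\le(1+\varepsilon)c(\kappa_j)$, the sum is at least $\Psi/(1+\varepsilon)$.

We may assume $\mathrm{Reg}_n\le\Psi$. Then $P(\rho>n)\le\Psi/(\Delta n)\le\varepsilon$, and so
$$\mathrm{Reg}_n\ge\frac{1-\varepsilon}{1+\varepsilon}\Psi-\frac{\mathbb EY}{c_0}\ge(1-2\varepsilon)\Psi-\frac{\tilde O(1)}{c_0}.\qquad\square$$

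*Proof of Corollary 1.* Take any sequence in (1). Each $k\in[0,K)$ satisfies $k_{i-1}\le k<k_i$ for some $i$, so $1/c(k)\le\sum_i\mathbf 1\{k<k_i\}/c(k_{i-1})$. Integrating gives $\Theta\le\Psi$.

For the other inequality, let $U$ be uniform on $[0,1]$. Use as intermediate entries the numbers $e^{i+U}$, $i\in\mathbb Z$, that lie in $[\xi,K)$. The expected cost is at most
$$\frac{e\xi}{c_0}+e\int_{-\infty}^{\log K}\frac{e^y}{c(e^y)}\,dy=\frac{e\xi}{c_0}+e\Theta .$$
Letting $\xi\to0$ gives $\Psi\le e\Theta$.

(i) Since $c(k)\le e^kc_0$ and $K\ge\log2$, we have $\Theta\ge1/(2c_0)$, and hence $n\ge2/c_0$. Theorem 2(ii) bounds $1/c_0$ by $\tilde O(1)$ times the regret of any safe learner. Theorem 2(i) with $\varepsilon=1/4$ then bounds $\Theta$ in the same way. Now apply Theorem 1.

(ii) We have $K/\bar C\le\Theta\le\Psi\le K/c_0$, so both quantities are $K^{1+o(1)}$. For each fixed $\varepsilon$, the error terms are $K^{o(1)}$ and the conditions on $n$ eventually hold. Apply Theorems 1–3 and let $\varepsilon\to0$.

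(iii) Take all relabellings of the user in Section 4, with $n=\lceil K^2\rceil$. Fix $N$ and let $M\to\infty$. By Theorem 3, every learner has regret at least $(1-o(1))\Psi$ for some relabelling. By Theorem 2(iii), a safe learner designed for that relabelling has regret at most $(1+o(1))\Theta$. By (2) and (3), the ratio is at least $(1-o(1))\,e\log N/(2+\log N)$. Choose $N$ large and then $M$ large. □

### A.1 Discussion of the Hypotheses

The condition $c_0>0$ says that the user can influence the states in at least one action set. It is necessary. If $c_0=0$, then (6) gives $P=Q$, and every safe learner leaves her with the default lottery.

Some randomness in the default is also necessary. By the argument of Proposition 1, a learner that is exactly safe for one static setting $\alpha_*$ can never leave it for a myopic user, and a myopic user can have full support over trajectories. Very little randomness suffices. Give $\alpha_*$ weight $1-1/n$ and spread the rest uniformly. Every user's expected total reward is then at least $nV^{\alpha_*}-1$, while $K\le\log(mn)$.
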